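\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\Real}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Cat}{Cat}

\begin{document}

\title[RL in LQ control minimizes cost times volume]{Reinforcement Learning with Exploration in LQ Control Minimizes Cost Times Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quadratic forms represent the value functions of noise-free LQ control exactly. Once the learner explores, they miss an additive constant. We determine what TD(0) and Sarsa(0) then learn, in the limit of long episodes. Their equilibria are the critical points of the average cost multiplied by the volume of the state covariance ellipsoid. With increasingly rare greedy updates, both converge to such a point with high probability. For a noise-free plant with one input the equilibrium is unique, independent of the exploration variance, and given by a starlike conformal map. Its worst-case cost in dimension $n$ is exactly $2\Cat_{n+1}/(n+2)$ times the optimum, where $\Cat_k$ is the $k$th Catalan number. With two inputs, or with a Kalman filter, the ratio is unbounded.
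\end{abstract}

\maketitle

\section{Introduction}

Little is known about the policy that reinforcement learning finds when its features are slightly wrong. Linear Sarsa converges to a region \cite{gordon}. Convergence to a point is known when the policy depends weakly enough on the weights \cite{perkins,melo}. With greedy policies there may be several fixed points \cite{mehta}, and the limit may be arbitrarily poor \cite{young}. Good performance bounds are available for special architectures such as state aggregation \cite{vanroy}.

Szita and L\H{o}rincz \cite{szita} proposed TD(0) and Sarsa(0) with quadratic forms for LQ control, with and without a Kalman filter, and stated that they converge to the optimal policy. Their algorithms add noise to the control, while their proof computes with the greedy control itself. Noise adds a constant to the Bellman equation, and a quadratic form cannot absorb it. It is known that probing noise biases on-policy evaluation \cite{kiumarsi}. Later analyses remove the bias by correcting the features or subtracting the average cost \cite{tu,abbasi,krauth}, or they treat evaluation errors that are small \cite{pang}. Here the error is not small, however weak the noise is.

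We ask what the uncorrected algorithms optimize, and show that the answer is cost times volume. As far as we know, two things are new. (i) We obtain an exact potential, and from it global convergence, for greedy TD control with this misspecified critic. No smallness condition is needed. (ii) For one input we find the learned controller and the best possible bound on its loss. In particular, with persistent Gaussian exploration and long episodes, the optimality statement of \cite{szita} fails in general.

The exact formulas concern stopping probability zero, and small stopping probabilities are handled by perturbation. Convergence is proved when the greedy gain is refreshed at doubling times. When it is refreshed at every step, as in \cite{szita}, we only identify the possible stabilizing limits, and we show that the mean dynamics can be unstable.

\section{The LQ control problem with exploration}

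The state $x_t\in\Real^n$, the control $u_t\in\Real^m$ and the cost are given by
\[
 x_{t+1}=Fx_t+Gu_t+w_t,\qquad u_t=Lx_t+\nu_t,\qquad c(x,u)=x^TQx+u^TRu .
\]
We assume that $(F,G)$ is controllable and $Q,R>0$. The noises are independent centered Gaussians. The exploration $\nu_t$ has covariance $N>0$, and $w_t$ has covariance $\Omega\ge0$. The basic problem of \cite{szita} has $\Omega=0$; the Kalman filter will give $\Omega\ne0$.

At each step the episode ends with probability $p<1$, at cost $x_t^TQ^fx_t$. The next state is then drawn independently from a fixed law with finite moments of all orders. The case $p=0$ is the limit of long episodes.

Let $\cS$ be the set of gains $L$ for which $A=F+GL$ has spectral radius less than $1$. Put $W=\Omega+GNG^T$. For $L\in\cS$, the stationary covariance and the average cost at $p=0$ satisfy
\[
 \Sigma_L=A\Sigma_LA^T+W,\qquad J(L)=\tr\bigl((Q+L^TRL)\Sigma_L\bigr)+\tr(RN).
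\]
Controllability gives $\Sigma_L>0$. The cost is minimized by the usual Riccati gain $L^*$, and we write $J^*=J(L^*)$. Thus learned and optimal gains are compared under the same noise.

\subsection{The cost-to-go function}

TD(0) keeps a symmetric matrix $\Pi_t$ and the estimate $V_t(x)=x^T\Pi_tx$. The greedy gain of $\Pi$ is $-(R+G^T\Pi G)^{-1}G^T\Pi F$. We say that it exists if $R+G^T\Pi G>0$. For this algorithm write $s_t=x_t$ and $\theta_t=\Pi_t$.

\subsection{Sarsa}

Sarsa(0) keeps a symmetric matrix $\Theta_t$, which defines a quadratic form in $(x,u)$. Its greedy gain is $-\Theta_{22}^{-1}\Theta_{21}$, and exists if $\Theta_{22}>0$. Here write $s_t=(x_t,u_t)$ and $\theta_t=\Theta_t$.

Both algorithms are shown in Fig.~\ref{alg}. The cap on the learning rate is taken from \cite{szita}. In the \emph{every-step schedule} all times are refresh times. In the \emph{doubling schedule} the refresh times are $t_k=2^kt_0$, $k\ge1$.

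\begin{figure}[ht]
\begin{tabular}{l}
\hline\hline
Choose $s_{t_0}$, $\theta_{t_0}$ and $L=L_0\in\cS$\\
for $t=t_0,t_0+1,\dots$\\
\qquad if $t$ is a refresh time, set $L$ to the greedy gain of $\theta_t$, if it exists\\
\qquad generate $s_{t+1}$, using $L$ for the new control\\
\qquad if the episode ended, $\delta_t=x_t^TQ^fx_t-s_t^T\theta_ts_t$\\
\qquad else $\delta_t=c(x_t,u_t)+s_{t+1}^T\theta_ts_{t+1}-s_t^T\theta_ts_t$\\
\qquad $\theta_{t+1}=\theta_t+\alpha_t\delta_ts_ts_t^T$, where $\alpha_t=\min\{t^{-3/4},\norm{x_t}^{-4}\}$\\
\hline\hline
\end{tabular}
\caption{TD(0) and Sarsa(0) with exploration}\label{alg}
\end{figure}

The \emph{mean update} at $(L,\theta)$ is the stationary expectation of $\delta_ts_ts_t^T$ with $L\in\cS$ and $\theta$ frozen. A gain $L\in\cS$ is an \emph{equilibrium} if it is the greedy gain of some $\theta$ for which this expectation vanishes.

\section{Convergence}

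Define
\[
 \Phi(L)=J(L)\sqrt{\det\Sigma_L},\qquad L\in\cS .
\]

\begin{thm}\label{t:pot}
Let $p=0$ and consider either algorithm. For each $L\in\cS$ the mean update has a unique zero. Its greedy gain $\cT(L)$ exists and lies in $\cS$, and $\Phi(\cT(L))<\Phi(L)$ unless $\cT(L)=L$. The equilibria are exactly the critical points of $\Phi$, and $\Phi$ attains its minimum.
\end{thm}

The proof is in Appendix~\ref{a:pot}. Scaling $N$ and $\Omega$ by a common factor multiplies $\Phi$ by a constant, so it does not move the equilibria.

Call a polynomial $f(z)=za(z)$ \emph{strictly starlike} if $a(0)=1$, $a$ has no zero in $|z|\le1$, and $\re(zf'/f)>0$ on $|z|=1$. Such an $f$ maps the unit disc conformally onto a star-shaped domain. With $\Cat_k=\binom{2k}{k}/(k+1)$, put
\[
 \rho_n=\frac{2\Cat_{n+1}}{n+2}\sim\frac{8\cdot4^n}{\sqrt\pi\,n^{5/2}} .
\]
The first values are $4/3$, $5/2$, $28/5$ and $14$.

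\begin{thm}\label{t:main}
Let $p=0$ and $\Omega=0$.
\begin{enumerate}
\item[(a)] At every equilibrium, $f(z)=z\det(I-zA)$ is strictly starlike, and the eigenvalues of $A$ have modulus less than $(n+1)/(n+3)$.
\item[(b)] If $m=1$, there is exactly one equilibrium $\bar L$. Let
\[
 d(z)=\det(I-zF),\quad y(z)=z\adj(I-zF)G,\quad \psi=R|d|^2+y^*Qy .
\]
Then $f$ is the only strictly starlike polynomial for which $\re(zf'\bar f)$ is proportional to $\psi$ on $|z|=1$. Every real strictly starlike polynomial of degree at most $n+1$ occurs for some problem.
\item[(c)] If $m=1$, then
\[
 J^*\le J(\bar L)<\rho_nJ^* .
\]
Equality holds on the left if and only if $F+GL^*$ is nilpotent. If all eigenvalues of $F$ equal $1$, then $J(\bar L)/J^*\to\rho_n$ as $Q\to0$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{a:main}. For example, on a double integrator with $Q\to0$, the optimal closed-loop poles tend to $1$. The learned poles tend to $0.4\pm0.2i$, and the cost ratio tends to $5/2$. With two inputs, both uniqueness and the bound fail (Remark~\ref{r:two}).

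The next theorem concerns the stochastic algorithms themselves. It is proved in Appendix~\ref{a:conv}.

\begin{thm}\label{t:conv}
Consider either algorithm. Fix its initial state, its initial matrix and $L_0\in\cS$.
\begin{enumerate}
\item[(a)] For every $p$ and either schedule, the following holds almost surely. If $\theta_t$ converges to a matrix whose greedy gain exists and lies in $\cS$, then that gain is an equilibrium.
\item[(b)] Let $p=0$ and use the doubling schedule. For all large $t_0$, with probability at least $1-2/t_0$, all gains lie in $\cS$ and converge to a single critical point of $\Phi$.
\item[(c)] Let $m=1$, $\Omega=0$, and use the doubling schedule. There is $p_0>0$, depending on the problem and on $L_0$, such that for $p\le p_0$ there is an equilibrium $\bar L_p=\bar L+O(p)$. For all large $t_0$, the gains converge to it with probability at least $1-2/t_0$.
\end{enumerate}
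\end{thm}

\section{Kalman filter LQ control}

Let $p=0$. Suppose that $x_{t+1}=Fx_t+Gu_t+\xi_t$ and that only $o_t=Hx_t+\zeta_t$ is observed. The noises are independent centered Gaussians with covariances $\Omega^\xi,\Omega^\zeta>0$, and $(F,H)$ is detectable. Take the Kalman filter in steady state, with error covariance $\Xi$:
\[
 \hat x_{t+1}=F\hat x_t+Gu_t+K(o_t-H\hat x_t),\qquad K=F\Xi H^T(H\Xi H^T+\Omega^\zeta)^{-1}.
\]
As in \cite{szita}, the learner uses $\hat x_t$ in place of $x_t$.

\begin{thm}
Theorems \ref{t:pot} and \ref{t:conv}(a),(b) hold for the filtered algorithms, with $\Sigma_L$ the covariance of $\hat x_t$. Already with two states, one input and one output, the true average cost at every minimizer of $\Phi$ can exceed the optimum by an arbitrarily large factor.
\end{thm}

\begin{proof}
The innovations $o_t-H\hat x_t$ are i.i.d.\ Gaussian and do not depend on the controls. So $\hat x_t$ obeys our model with $\Omega=K(H\Xi H^T+\Omega^\zeta)K^T$. The true average cost is $J(L)+\tr(Q\Xi)$.

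For the example take
\[
 F=\tfrac12\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad G=H^T=e_1,\quad \Omega^\xi=I,\quad \Omega^\zeta=R=1,\quad Q=qI .
\]
The filter's Riccati recursion preserves diagonal matrices. Hence $\Xi$ is diagonal and $\Omega=\omega e_2e_2^T$ for a constant $\omega>0$. For any $L=(l_1,l_2)\in\cS$,
\[
 \Sigma_L\ge\Omega+A\Omega A^T=\omega\diag\bigl((\tfrac12+l_2)^2,1\bigr).
\]
Thus $J(L)\ge\omega(q+l_2^2)$ and $\Phi(L)\ge q\omega^2|\tfrac12+l_2|$. The gain $(0,-\tfrac12)$ has $\Sigma_L=\diag(N,\omega+N/4)$, so $\min\Phi=O(\sqrt N)$ as $N\to0$. For each fixed $q$, the minimizers therefore satisfy $l_2\to-\tfrac12$ and $\liminf J\ge\omega/4$. The gain $L=0$ has true cost $O(q+N)$.
\end{proof}

So the separation principle, which is valid for the optimal gain, fails for the learned one. In the example the learner spends control effort to confine its own state estimate to a line.

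\appendix

\section{The decrease of $\Phi$}\label{a:pot}

Theorem~\ref{t:pot} follows from three lemmas. Fix $L\in\cS$, write $J=J(L)$ and $\Sigma=\Sigma_L$, and define
\begin{equation}\label{e:P}
 Y=\tfrac J2\Sigma^{-1},\qquad P=Q+Y+L^TRL+A^TPA,
\end{equation}
\[
 S=R+G^TPG,\qquad \Gamma=RL+G^TPA .
\]
The Lyapunov equation in \eqref{e:P} has a unique solution, and $P>0$.

\begin{lem}\label{l:zero}
At $p=0$ the mean update is an invertible affine function of $\theta$. The greedy gain of its zero is $\cT(L)=L-\tilde S^{-1}\Gamma$, where $\tilde S=S$ for TD(0) and $\tilde S=S+\frac J2N^{-1}$ for Sarsa(0).
\end{lem}

\begin{proof}
In steady state $s_t$ is a centered Gaussian with covariance $Z>0$. We have $E(\delta_t\mid s_t)=s_t^TBs_t+\text{const}$ for a symmetric $B$. By stationarity $E\delta_t=J$, whatever $\theta$ is. The formula for Gaussian fourth moments gives
\begin{equation}\label{e:mean}
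 E(\delta_ts_ts_t^T)=2ZBZ+JZ .
\end{equation}
This vanishes exactly when $B=-\frac J2Z^{-1}$.

For TD(0), $Z=\Sigma$ and $B=Q+L^TRL+A^T\Pi A-\Pi$. The map $\Pi\mapsto B$ is invertible, and the zero is $\Pi=P$.

For Sarsa(0), $B=\diag(Q,R)+\tilde A^T\Theta\tilde A-\Theta$ with $\tilde A=\binom IL(F\ \ G)$. The matrices $\tilde A$ and $A$ have the same nonzero eigenvalues, so $\Theta\mapsto B$ is invertible. Also
\[
 s^TZ^{-1}s=x^T\Sigma^{-1}x+(u-Lx)^TN^{-1}(u-Lx).
\]
With $\tilde P=\binom IL^T\Theta\binom IL$, the zero therefore satisfies
\begin{multline*}
 s^T\Theta s=c(x,u)+x^TYx+\tfrac J2(u-Lx)^TN^{-1}(u-Lx)\\+(Fx+Gu)^T\tilde P(Fx+Gu).
\end{multline*}
Setting $u=Lx$ shows that $\tilde P=P$. Minimizing over $u$ gives the stated gain.
\end{proof}

The missing constant thus acts as an extra state cost $Y$. The next proof combines Hewer's policy improvement argument \cite{hewer} (see also \cite{fgkm}) with the linearization of $\log\det$ used for rank minimization in \cite{fhb}. Put $\phi=\log\Phi$.

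\begin{lem}\label{l:desc}
We have $\nabla\phi(L)=2\Gamma\Sigma/J$. Moreover $\cT(L)\in\cS$, and with $\Delta=\cT(L)-L$,
\[
 \phi(\cT(L))\le\phi(L)-\tr\bigl(\Delta^TR\Delta\,\Sigma_{\cT(L)}\bigr)/J .
\]
\end{lem}

\begin{proof}
For any gain $L'=L+\Delta$, with $A'=F+GL'$, expansion gives
\begin{equation}\label{e:D}
 Q+Y+L'^TRL'+A'^TPA'-P=D:=\Delta^T\Gamma+\Gamma^T\Delta+\Delta^TS\Delta .
\end{equation}
If $L'\in\cS$, with cost $J'$ and covariance $\Sigma'$, take the trace against $\Sigma'$:
\[
 J'+\tr(Y\Sigma')-\tr(RN)-\tr(PW)=\tr(D\Sigma').
\]
The case $L'=L$ reads
\begin{equation}\label{e:trace}
 \tr(RN)+\tr(PW)=(1+\tfrac n2)J .
\end{equation}
Consequently
\begin{equation}\label{e:lin}
 \frac{J'-J}J+\frac12\tr\bigl(\Sigma^{-1}(\Sigma'-\Sigma)\bigr)=\frac{\tr(D\Sigma')}J .
\end{equation}
The left side is the linearized increment of the concave function $\log J+\frac12\log\det\Sigma$. It agrees with $\phi(L')-\phi(L)$ to first order, which gives the gradient. By concavity it is also an upper bound for $\phi(L')-\phi(L)$.

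For $L'=\cT(L)$ we have $D=-\Delta^T(2\tilde S-S)\Delta\le-\Delta^TR\Delta$. Then \eqref{e:D} gives $P-A'^TPA'>0$. So $L'\in\cS$ and \eqref{e:lin} applies.
\end{proof}

\begin{lem}\label{l:comp}
The sublevel sets of $\Phi$ are compact subsets of $\cS$.
\end{lem}

\begin{proof}
Let $\mathcal V_k$ be the column span of $G,FG,\dots,F^{k-1}G$, with $\mathcal V_0=0$. For each $k$ choose columns of $F^kG$ that form a basis of $\mathcal V_{k+1}/\mathcal V_k$. Let $X_L$ be the $n\times n$ matrix of the corresponding columns of the matrices $A^kG$. Since $A^kG\equiv F^kG$ modulo $\mathcal V_k$, $\det X_L$ is a nonzero constant. As $\Sigma_L\ge\lambda_{\min}(N)X_LX_L^T$, $\det\Sigma_L$ is bounded away from zero.

On a sublevel set, $J$ is therefore bounded. This bounds $\Sigma_L$, then $\Sigma_L^{-1}$, and then $L$. A limit point of the pairs $(L,\Sigma_L)$ still satisfies $\Sigma=A\Sigma A^T+W$. A left eigenvector of its $A$ with eigenvalue of modulus at least $1$ would annihilate $W$, and hence $G$. This contradicts controllability, so the limit lies in $\cS$.
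\end{proof}

Finally, $\cT(L)=L$ and $\nabla\phi(L)=0$ are both equivalent to $\Gamma=0$. This proves Theorem~\ref{t:pot}.

\section{The proof of the main theorem}\label{a:main}

Here we prove Theorem~\ref{t:main}. We write $\oint$ for the mean over $|z|=1$ and $\partial_r$ for the radial derivative there. Harmonic functions are understood to be harmonic near the closed unit disc.

\subsection*{Starlikeness}
For $L\in\cS$ put $a(z)=\det(I-zA)$, $h=\log|a|$ and
\[
 v(z)=z(I-zA)^{-1}G,\qquad
 \sigma=\tr\Bigl(N\bigl[v^*Qv+(I+Lv)^*R(I+Lv)\bigr]\Bigr).
\]
Then $h$ is harmonic, $\oint h=0$ and $\sigma>0$. Parseval's identity gives $\Sigma=\oint vNv^*$ and $J=\oint\sigma$. Since $GNG^T=\Sigma-A\Sigma A^T$, on the circle we have
\[
 vNv^*=(I-zA)^{-1}\Sigma+\Sigma(I-\bar zA^T)^{-1}-\Sigma .
\]
Using $za'/a=n-\tr(I-zA)^{-1}$, we get
\begin{equation}\label{e:kernel}
 \tr(\Sigma^{-1}vNv^*)=n-2\partial_rh=\sum_{j=1}^n\frac{1-|\lambda_j|^2}{|1-\lambda_jz|^2},
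\end{equation}
where the $\lambda_j$ are the eigenvalues of $A$.

Now let $L$ be an equilibrium. By \eqref{e:P} and $\Gamma=0$, for all complex $x,\nu$,
\begin{multline*}
 x^*(Q+Y)x+(Lx+\nu)^*R(Lx+\nu)+(Ax+G\nu)^*P(Ax+G\nu)\\=x^*Px+\nu^*S\nu .
\end{multline*}
Take $x=v\nu$. Since $Av+G=v/z$, the terms with $P$ cancel on the circle. This leaves Kalman's return difference identity for the state cost $Q+Y$:
\begin{equation}\label{e:kalman}
 v^*(Q+Y)v+(I+Lv)^*R(I+Lv)=S .
\end{equation}
By \eqref{e:trace}, $\tr(NS)=(1+\frac n2)J$. Taking the trace of \eqref{e:kalman} against $N$ and using \eqref{e:kernel} gives
\begin{equation}\label{e:star}
 \sigma/J=1+\partial_rh=\re(zf'/f).
\end{equation}
So $f$ is strictly starlike, and the sum in \eqref{e:kernel} is less than $n+2$. Its $j$th term has maximum $(1+|\lambda_j|)/(1-|\lambda_j|)$. This proves (a).

\subsection*{Uniqueness}
From now on $m=1$. The determinant formula for a rank-one update gives $a=d-Ly$. Also $y/z=Fy+Gd=Ay+Ga$. Hence, for every $L\in\cS$,
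\begin{equation}\label{e:siso}
 v=y/a,\qquad 1+Lv=d/a,\qquad \sigma=N\psi/|a|^2 .
\end{equation}
By controllability the entries of $y$ are linearly independent polynomials, so $a$ determines $L$.

Let $b(z)=\det(I-z(F+GL^*))$. By the Riccati equation, the derivation of \eqref{e:kalman} applies to $L^*$ with $Y=0$. So $\sigma$ is constant for $L^*$, which means
\begin{equation}\label{e:opt}
 N\psi=J^*|b|^2,\qquad\text{and hence}\qquad J^*=N\exp\oint\log\psi .
\end{equation}
At an equilibrium put $\rho=J/J^*$ and $U=h+\frac12\log\rho$. Then $\rho=e^{2U(0)}$, and \eqref{e:star} becomes
\begin{equation}\label{e:bvp}
 1+\partial_rU=|b|^2e^{-2U}\qquad\text{on }|z|=1 .
\end{equation}

\begin{lem}\label{l:max}
Let $\chi\ge0$ be continuous on the circle and not identically zero. If $U_1,U_2$ are harmonic and
\[
 1+\partial_rU_1\le\chi e^{-2U_1},\qquad 1+\partial_rU_2\ge\chi e^{-2U_2},
\]
then $U_1\le U_2$ in the disc. If also $U_1(0)=U_2(0)$, then $U_1=U_2$.
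\end{lem}

\begin{proof}
Suppose that $U_1-U_2$ has a positive maximum. It is attained on the circle, and there $\partial_r(U_1-U_2)\le0$. By Hopf's boundary lemma, $U_1-U_2$ is a positive constant. This contradicts the two inequalities at any point where $\chi>0$. The last claim is the strong maximum principle.
\end{proof}

So \eqref{e:bvp} has at most one solution. Any strictly starlike $za(z)$ with the property in (b) gives a solution $\log|a|+\text{const}$, and $|a|$ determines $a$. This proves both uniqueness claims. Existence follows from Theorem~\ref{t:pot}.

Conversely, let $f$ be real and strictly starlike, of degree at most $n+1$. Then $\re(zf'\bar f)$ is a positive even trigonometric polynomial of degree at most $n$. For small $\epsilon>0$, the Fej\'er--Riesz theorem writes it as $n\epsilon+R|d|^2$, where $R>0$ and $d$ is a real polynomial of degree at most $n$ with $d(0)=1$. Take $(F,G)$ in companion form with this $d$, so that $y=(z,\dots,z^n)^T$, and take $Q=\epsilon I$. Then $\psi=\re(zf'\bar f)$. This completes (b).

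\subsection*{The extremal polynomial}
Let
\[
 f_0(z)=\binom{2n+2}{n+2}^{-1}\sum_{k=1}^{n+1}k\binom{2n+2}{n+1+k}z^k .
\]
Up to normalization this is a de la Vall\'ee Poussin mean of the Koebe function. Such means were studied by P\'olya and Schoenberg \cite{polya}. We verify directly what we need.

\begin{lem}
The polynomial $f_0/z$ has no zero in $|z|\le1$, and $\re(zf_0'\bar f_0)=|1+z|^{2n}/\rho_n$ on the circle.
\end{lem}

\begin{proof}
Write $f_0(e^{it})=X_1(t)+iX_2(t)$. Differentiating the Fourier expansion of $|1+e^{it}|^{2n+2}$ gives
\[
 X_2(t)=\sin t\,|1+e^{it}|^{2n}/\Cat_{n+1}.
\]
Therefore $\re(zf_0'\bar f_0)=X_1X_2'-X_2X_1'$ vanishes to order at least $2n$ at $t=\pi$. It is a trigonometric polynomial of degree at most $n$, so it is a multiple of $|1+z|^{2n}$. The first and last coefficients of $f_0$ are $1$ and $1/\Cat_{n+1}$. The coefficient of $z^n$ in $\re(zf_0'\bar f_0)$ is thus $(n+2)/(2\Cat_{n+1})=1/\rho_n$, which proves the identity.

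The identity excludes zeros of $f_0$ on the circle, except possibly at $-1$. If $X_1(\pi)=0$, then $X_1X_2'-X_2X_1'$ would vanish to order at least $2n+1$, which it does not. Since $X_2$ has constant sign on each open half of the circle, the winding number of $f_0$ is at most $1$. So the origin is its only zero in the disc, and it is simple.
\end{proof}

Consequently $U_0=\log|f_0/z|+\frac12\log\rho_n$ is harmonic and solves \eqref{e:bvp} with $|1+z|^{2n}$ in place of $|b|^2$.

\subsection*{The bound}
Write $b(z)=\prod_{j=1}^n(1+\beta_jz)$ with $|\beta_j|<1$. Let $\mu$ be the average of the Poisson measures of the points $\beta_j$. It is a probability measure on the circle with positive density. Poisson's formula gives
\[
 \bar U(z):=\frac1n\sum_jU_0(\beta_jz)=\int U_0(\omega z)\,d\mu(\omega),\qquad
 \log|b(z)|^2=\int\log|1+\omega z|^{2n}d\mu(\omega).
\]
By Jensen's inequality, on the circle,
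\[
 1+\partial_r\bar U(z)=\int|1+\omega z|^{2n}e^{-2U_0(\omega z)}d\mu(\omega)>|b(z)|^2e^{-2\bar U(z)} .
\]
The inequality is strict because the integrand is not constant. Lemma~\ref{l:max} now gives $U(0)<\bar U(0)=U_0(0)$, that is, $\rho<\rho_n$.

By \eqref{e:siso} and \eqref{e:opt}, $\rho=\oint|b/a|^2\ge1$, with equality only if $a=b$. In that case \eqref{e:bvp} gives $\partial_rh=0$, so $b\equiv1$. Conversely, if $b\equiv1$, then $U=0$ solves \eqref{e:bvp}. The condition $b\equiv1$ says that $F+GL^*$ is nilpotent.

Finally let $d=(1-z)^n$ and $Q\to0$. Then $\psi/R\to|1-z|^{2n}$ uniformly and from above. By \eqref{e:opt} and dominated convergence, $J^*\to NR$, so $|b|^2\to|1-z|^{2n}$. The pairs $(a,\rho)$ are bounded, and by (a) no limit of the polynomials $a$ vanishes in the closed disc. Each limit point therefore gives a solution of \eqref{e:bvp} with weight $|1-z|^{2n}$. By Lemma~\ref{l:max} this solution is $U_0(-z)$. Hence $\rho\to\rho_n$, and Theorem~\ref{t:main} is proved. \qed

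\medskip
For small positive $p$ we need one more fact.

\begin{lem}\label{l:hess}
If $m=1$ and $\Omega=0$, the Hessian of $\phi$ at $\bar L$ is positive definite.
\end{lem}

\begin{proof}
By \eqref{e:siso}, $\Sigma=N\oint yy^*e^{-2h}$. A variation $\dot L$ induces $\dot h=-\re(\dot Lv)$, which has mean zero. By \eqref{e:kernel}, the variation of $\log\det\Sigma$ is $-2\oint(n-2\partial_rh)\dot h=4\oint\dot h\,\partial_rh$. So near $\bar L$,
\[
 \phi(L)=\text{const}+\mathcal E(h),\qquad \mathcal E(h)=\log\oint\psi e^{-2h}+\oint h\,\partial_rh .
\]
(The last term is familiar from the strong Szeg\H{o} theorem.) By \eqref{e:star}, the first variation of $\mathcal E$ at the equilibrium vanishes in every harmonic direction of mean zero. The Hessian of $\phi$ in direction $\dot L$ is therefore the second variation of $\mathcal E$ in direction $\dot h$. The first term of $\mathcal E$ is convex, so this is at least $2\oint\dot h\,\partial_r\dot h$. That is positive, because $\dot h$ is not constant when $\dot L\neq0$.
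\end{proof}

\begin{rem}\label{r:two}
Let $n=m=2$, $\Omega=0$, $F=\lambda e_1e_2^T$, $G=R=N=I$ and $Q=\lambda^{-2}I$. Use $A=F+L$ as the variable. As $\lambda\to\infty$, $\Phi/\lambda^2\to\Sigma_{22}\sqrt{\det\Sigma}$ uniformly on $\norm A\le\frac12$. Since $\Sigma\ge I+AA^T$, this limit has its unique minimum at $A=0$. So for large $\lambda$, $\Phi$ has a local minimum with $\norm A<\frac12$, where $\Phi\ge J\ge(\lambda-\frac12)^2$. But $L=0$ has $J\le4$ and $\Phi=O(\lambda)$. Hence the loss is unbounded, and the global minimizer of $\Phi$ is a second equilibrium.
\end{rem}

\section{The proof of the convergence theorem}\label{a:conv}

Give symmetric matrices the Frobenius inner product, and write $\delta_ts_ts_t^T=g_t-M_t\theta_t$. For each value of the stopping indicator, $g_t$ and $M_t$ are polynomials of degree at most four in $s_t$ and the fresh noise. The restart state counts as part of this noise. Constants $c,C>0$ and $\kappa<1$ may change from line to line. We use the standard Poisson equation method \cite{bmp}.

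\begin{lem}\label{l:avg}
For a frozen gain, the stationary means $\bar g,\bar M$ are analytic in $(p,L)\in[0,1)\times\cS$. For each $r\ge2$, uniformly in $p$, in $i$, and in $L$ in a compact subset of $\cS$,
\[
 \norm{s_t}_{L^r}\le C(1+\kappa^t\norm{s_0}),\qquad
 \Bigl\Vert\sum_{t=i}^{i+\ell-1}(M_t-\bar M)\Bigr\Vert_{L^r}\le C(1+\norm{s_0})^4\sqrt\ell .
\]
The second bound also holds for $g_t-\bar g$.
\end{lem}

\begin{proof}
Locally in $L$ there is a norm in which $\norm{s_{t+1}}\le\kappa\norm{s_t}+C\eta_t$, where $\eta_t$ is the size of the fresh noise. This gives the first bound.

The transition operator $\mathcal P$ preserves polynomials of degree at most four. Modulo constants it is block triangular. Its diagonal blocks are $1-p$ times the symmetric powers, of orders one to four, of the stable matrix $A$ or $\tilde A$. So $I-\mathcal P$ is invertible modulo constants. Each entry of $E(M_t\mid s_t)$ or $E(g_t\mid s_t)$ can thus be written as $\bar q+\hat q-\mathcal P\hat q$. Here $\bar q$ is its stationary mean, $\hat q$ has degree at most four, and both are analytic in $(p,L)$. The centered sum is then a martingale plus two boundary terms, and Burkholder's inequality gives the second bound.
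\end{proof}

\subsection*{Proof of (a)}
Work on the stated event, so that the gains tend to some $L_\infty\in\cS$. For a sequence $(X_t)$ put $[X]=\limsup_\ell(\ell^{-1}\sum_{t\le\ell}\norm{X_t}^4)^{1/4}$. Almost surely $[\eta]<\infty$ and $\eta_t=o(t^{1/8})$. Eventually the contraction in the last proof applies to the actual trajectory. So $[s]<\infty$ and $\norm{s_t}=o(t^{1/8})$, and the cap on $\alpha_t$ is eventually inactive.

For a rational gain $L$ near $L_\infty$, let $s^L_t$ be the trajectory with frozen gain $L$ and the same noises and stops. The same contraction gives $[s-s^L]=O(\norm{L-L_\infty})$. By Lemma~\ref{l:avg} with $r=4$ and the Borel--Cantelli lemma, the time averages of $g_t$ and $M_t$ along all these frozen trajectories converge almost surely to their stationary means.

Use H\"older's inequality and let $L\to L_\infty$. It follows that the time average of the actual $g_t-M_t\theta_t$ tends to the mean update at $(L_\infty,\theta_\infty)$. The series $\sum t^{-3/4}(g_t-M_t\theta_t)$ converges, so by Kronecker's lemma this limit is zero. \qed

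\begin{lem}\label{l:epoch}
Let $\cK\subset\cS$ be compact. The following holds for all small $p$ and large $\tau$, uniformly in $L\in\cK$. The mean update has a unique zero $\theta_p(L)$. If the gain is $L$ during $[\tau,2\tau)$, $\norm{s_\tau}\le\tau^{1/200}$ and $\norm{\theta_\tau}\le\tau$, then with conditional probability at least $1-1/\tau$,
\[
 \norm{s_{2\tau}}\le\tau^{1/200},\qquad\norm{\theta_{2\tau}-\theta_p(L)}\le\tau^{-1/6}.
\]
\end{lem}

\begin{proof}
At $p=0$, stationarity gives, as in \cite{tvr},
\[
 \langle\theta,\bar M\theta\rangle=\tfrac12E\bigl(s_t^T\theta s_t-s_{t+1}^T\theta s_{t+1}\bigr)^2 .
\]
If this vanishes then $\bar M\theta=0$, so $\theta=0$ by Lemma~\ref{l:zero}. By continuity, $\langle\theta,\bar M\theta\rangle\ge c\norm\theta^2$ for $L\in\cK$ and small $p$.

Split $[\tau,2\tau)$ into blocks of lengths $\ell\asymp\sqrt\tau$, and put $\beta=\tau^{1/40}$. Apply Lemma~\ref{l:avg} with $r$ large, Markov's inequality and a union bound. With probability at least $1-1/\tau$, the following all hold:
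\begin{itemize}
\item $\norm{s_{2\tau}}\le\tau^{1/200}$;
\item $\norm{s_t}^4,\norm{g_t},\norm{M_t}\le\beta$ throughout, so the cap is inactive;
\item every centered block sum has norm at most $\beta\sqrt\ell$.
\end{itemize}

Let $D_t=\theta_t-\theta_p(L)$. On a block starting at $i$, put $\gamma=\ell i^{-3/4}\asymp\tau^{-1/4}$. Gronwall's inequality gives $\norm{D_t-D_i}\le C\gamma\beta(1+\norm{D_i})$ within the block. In the sum of its updates, replace $D_t$ by $D_i$, then $\alpha_t$ by $i^{-3/4}$, and then $g_t,M_t$ by their means. This yields
\[
 \norm{D_{i+\ell}-(I-\gamma\bar M)D_i}\le C\gamma\bigl(\gamma\beta^2+\beta\ell/\tau+\beta\ell^{-1/2}\bigr)(1+\norm{D_i}).
\]
The sum of three terms is $O(\tau^{-1/5})$. So $\norm{D_{i+\ell}}\le(1-c\gamma)\norm{D_i}+C\gamma\tau^{-1/5}$ for large $\tau$. Iterating over the blocks,
\[
 \norm{D_{2\tau}}\le C\tau e^{-c\tau^{1/4}}+C\tau^{-1/5}\le\tau^{-1/6}.\qedhere
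\]
\end{proof}

Take $\cK=\{\phi\le\phi(L_0)+1\}$, which is compact by Lemma~\ref{l:comp}. For small $p$ the greedy gain $\cT_p(L)$ of $\theta_p(L)$ exists, and $\cT_p=\cT+O(p)$ in $C^1$ near $\cK$. Let $L_k$ be the gain during $[t_k,t_{k+1})$, and put $\epsilon_k=t_k^{-1/12}$. Apply Lemma~\ref{l:epoch} repeatedly. Outside an event of probability at most $\sum_k1/t_k=2/t_0$,
\begin{equation}\label{e:iter}
 L_{k+1}=\cT_p(L_k)+O(\epsilon_k^2)\qquad\text{as long as }L_0,\dots,L_k\in\cK .
\end{equation}
Lemmas \ref{l:zero} and \ref{l:desc} show that on $\cK$,
\begin{equation}\label{e:suff}
 \norm{\cT(L)-L}\le C\norm{\nabla\phi(L)},\qquad\phi(\cT(L))\le\phi(L)-c\norm{\nabla\phi(L)}^2 .
\end{equation}

\subsection*{Proof of (b)}
We follow the method of \cite{absil}. Put $X_k=(L_k,\epsilon_k)$ and $\Psi(L,\epsilon)=\phi(L)+C_1\epsilon^2$. Choose $C_1$ large, and then $t_0$ large. Since $\epsilon_k$ decreases geometrically, \eqref{e:iter} and \eqref{e:suff} give
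\[
 \Psi(X_k)-\Psi(X_{k+1})\ge c\norm{\nabla\Psi(X_k)}^2,\qquad\norm{X_{k+1}-X_k}\le C\norm{\nabla\Psi(X_k)} .
\]
As $\Psi(X_0)\le\phi(L_0)+1$, induction keeps all $L_k$ in $\cK$. So $\Psi(X_k)$ decreases strictly to a limit $\Psi_\infty$, and $\nabla\Psi(X_k)\to0$.

Let $d_k=\Psi(X_k)-\Psi_\infty$. The \L ojasiewicz inequality states that near any point $X$, an analytic function satisfies $\norm{\nabla\Psi}\ge c|\Psi-\Psi(X)|^\vartheta$ for some $\vartheta\in(0,1)$. Cover the limit points of $(X_k)$ by finitely many such neighborhoods. Then $\norm{\nabla\Psi(X_k)}\ge c\,d_k^\vartheta$ for one $\vartheta$ and all large $k$. Hence
\[
 d_k^{1-\vartheta}-d_{k+1}^{1-\vartheta}\ge(1-\vartheta)d_k^{-\vartheta}(d_k-d_{k+1})\ge c\norm{X_{k+1}-X_k}.
\]
The steps are summable, so $L_k$ converges, and its limit is a critical point. \qed

\subsection*{Proof of (c)}
Let $|\cdot|$ be the norm defined by the Hessian in Lemma~\ref{l:hess}. Expanding the second inequality of \eqref{e:suff} at $\bar L$ to second order gives $|\cT'(\bar L)\Delta|^2\le(1-c)|\Delta|^2$. So there is a closed ball $\mathcal B\subset\cK$ about $\bar L$ which, for small $p$, is mapped by $\cT_p$ contractively into a fixed smaller concentric ball. The fixed point $\bar L_p$ is an equilibrium, and $\bar L_p=\bar L+O(p)$.

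On $\cK\setminus\mathcal B$ the gradient of $\phi$ is bounded away from zero, since $\bar L$ is the only critical point. For small $p$ and large $t_0$, every step \eqref{e:iter} from this set lowers $\phi$ by a fixed amount. The gains therefore stay in $\cK$, enter $\mathcal B$ and remain there. From then on $|L_{k+1}-\bar L_p|\le\kappa|L_k-\bar L_p|+C\epsilon_k^2$, so $L_k\to\bar L_p$. \qed

\begin{rem}
Under the every-step schedule, even the unique equilibrium of Theorem~\ref{t:main} can be unstable for the mean dynamics of TD(0). Let $Fe_i=e_{i+1}$ for $i<n$, $Fe_n=0$, $G=e_1$, $Q=I$ and $R=N=1$. Then $\bar L=0$ and $\Sigma=I$. By \eqref{e:mean}, the Jacobian of the mean update with greedy $L$ is
\[
 \mathcal M(D)=2(F^TDF-D)+\tfrac2{n+2}D^\sharp ,
\]
where $D^\sharp_{ij}=D_{1,1+|i-j|}$ for $i\ne j$ and $D^\sharp_{ii}=0$. For a unit vector $w$, with $r_k=\sum_iw_iw_{i+k}$,
\[
 \Lambda:=w^T\mathcal M(ww^T)w=2(r_1^2-1)+\frac{4w_1}{n+2}\sum_{k\ge1}r_kw_{k+1}.
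\]
Take $w_i$ proportional to $\epsilon+\sin(\pi i/n)$. Then $\lim_nn\Lambda\ge c\epsilon-C\epsilon^2$, so $\Lambda>0$ for small $\epsilon>0$ and large $n$. Running TD(0) in the coordinates $X^{1/2}x$, with $X>0$, turns the Jacobian into $D\mapsto X\mathcal M(D)X$. As $X\to ww^T$, one of its eigenvalues tends to $\Lambda$.
\end{rem}

\end{document}
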